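\documentclass[preprint,a4paper,12pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{float}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\ZZ}{\mathbb Z}
\newcommand{\EE}{\mathbb E}
\newcommand{\OMKD}{\ensuremath{\mathsf{OMKD}}}
\newcommand{\CR}{\mathsf{CR}}
\newcommand{\CRi}{\mathsf{CR}^{\mathrm{im}}}
\newcommand{\OPT}{\mathsf{OPT}}
\newcommand{\ALG}{\mathsf{ALG}}
\newcommand{\proofof}[1]{\medskip\noindent\textit{Proof of #1.}}

\begin{document}
\begin{frontmatter}

\title{Near-Optimal Competitive Ratios for Every Menu in Online Resource Allocation with Departures and Small Weights}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In this paper we study the online multiple knapsack problem with departures when the pairs (duration, value density) come from an arbitrary menu and the weights are small relative to the capacities. Let $H$ be the one-dimensional Hausdorff content, at unit resolution, of the menu drawn on logarithmic axes. When requests may reserve future time slots, we give a deterministic primal-dual algorithm with competitive ratio $O(H)$. We prove that, for every menu, every randomized algorithm has ratio $\Omega(H/\log H)$. Each of the two bounds is tight for an infinite family of menus. The content is never more than a constant times the known logarithmic bound in the density and duration fluctuations, and it can be arbitrarily smaller. With no prior information on densities or durations, the algorithm has ratio $O(H\log^2H)$. When service must start on arrival, we show that a different parameter determines the optimal ratio of every menu, again up to factors logarithmic in that parameter. It follows that, up to logarithmic factors, advance reservations can square the optimal ratio and can do no worse.
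\end{abstract}

\begin{keyword}
Online Knapsack Problems \sep Primal-Dual Algorithms \sep Competitive Ratio \sep Advance Reservations
\end{keyword}
\end{frontmatter}

\section{Introduction}

A provider of reusable capacity, such as a cloud platform or a hotel, must accept or reject each request before seeing later demand. An accepted request may block one request of much higher reward, or a succession of short requests that pay more per unit of time. The Online Multiple Knapsack problem with Departures (\OMKD) models this situation. For small weights its optimal competitive ratio is $\Theta(\log(\bar\theta\bar d))$, where $\bar\theta$ and $\bar d$ are the ratios between the largest and smallest value density and duration \cite{Sun,AEG}.

This answer is tight when every combination of density and duration in the given ranges can occur. A provider usually sells only some combinations, which we call its \emph{menu}. The ranges may say little about how difficult a menu is: one outlying product can make $\bar\theta\bar d$ arbitrarily large, although half of the capacity could simply be set aside for it. For resources that are used only once, the optimal ratio is known for every set of prices \cite{BQ,MS}. To the best of our knowledge, there has been no counterpart for general menus with departures.

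The focus of this paper is on such a counterpart for small weights. We determine the optimal ratio of every menu up to factors logarithmic in the ratio itself, both with and without advance reservations. With reservations, the answer is the least total side length of squares covering the menu on logarithmic axes. The algorithm comes from changing the additive term in the price update of Amidu, Elbassioni and Gabor \cite{AEG}. The lower bound places reservations along a Cantor set in time.

Section~\ref{sec:related} reviews earlier work. Section~\ref{sec:model} gives the model and states our results. Section~\ref{sec:basic} treats the basic variant, in which reservations are allowed, and Section~\ref{sec:imm} treats immediate starts.

\section{Related work}\label{sec:related}

Exponential prices for admission control go back to \cite{AAP}; see \cite{BN} for the primal-dual framework. For the online knapsack problem with infinitesimal weights, \cite{ZCL} obtains the optimal ratio $1+\ln\bar\theta$. For \OMKD, \cite{Sun} gives a threshold algorithm with ratio $O(\log(\bar\theta\bar d))$ and a matching lower bound, and \cite{AEG} obtains the upper bound by a primal-dual algorithm. For immediate starts and large capacities, \cite{EFKN} shows that the leading term is exactly $\ln(\bar\theta\bar d)$. In the same setting, \cite{CWZZ} replaces $\bar\theta$ by a known bound on the density fluctuation among requests that arrive close together. All of these guarantees are expressed through ranges. For interval scheduling with an unknown range of durations, \cite{LT} spreads the acceptance probability according to a convergent series, a device that we also use.

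Without departures, tight ratios for an arbitrary price set are given in \cite{BQ} for one resource and in \cite{MS} for several. With departures, \cite{HC} studies one resource and finitely many classes, under monotonicity and divisibility conditions on the classes.

Several of our tools are adapted from other areas. Lemma~\ref{lem:thin}(a) is a discrete form of Frostman's lemma, and Lemma~\ref{lem:proj} is the energy argument for Marstrand's projection theorem; see \cite{Mat}. Lemma~\ref{lem:blocks} follows the idea of Peres and Solomyak \cite{PS} that random Cantor sets have small projections, and its hitting estimate is of the kind proved by Lyons \cite{Ly}. Lemma~\ref{lem:load} uses the exponential potential of online load balancing \cite{AAFPW}. Nested requests, as in Lemma~\ref{lem:immlower}, also appear in a lower bound of \cite{GIU}. We prove all the versions that we need.

\section{The Online Resource Allocation Problem with Departures and a Menu}\label{sec:model}

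\subsection{The Basic Model}

We use the model of \cite{Sun,AEG}. Time is divided into slots, and each resource $k\in K$ has capacity $C_k$. Requests are revealed one at a time, even if they arrive in the same slot. For each resource $k$ that can serve it, request $n$ specifies a weight $w_{nk}>0$, a reward $v_{nk}>0$, and an interval $T_{nk}$ of $d_{nk}$ consecutive slots. The interval may start at any time from the arrival onwards. Each request is irrevocably rejected or assigned to one resource. The weight occupying a slot of resource $k$ may not exceed $C_k$.

We write $\ALG$ and $\OPT$ for the online reward and the optimal offline reward. An algorithm is $\rho$-competitive on a class of instances if $\OPT\le\rho\,\EE[\ALG]$ on each of them.

\subsection{Variants}

In the \emph{immediate-start} variant, every interval $T_{nk}$ begins in the slot in which request $n$ arrives. We also consider the basic variant with no prior information on densities and durations.

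\subsection{Supplementary Notations and Assumptions}

Logarithms are binary unless written $\ln$. Inside asymptotic notation, $\log z$ stands for $\max\{1,\log z\}$. For a vector $p$ indexed by slots, $p(T)=\sum_{t\in T}p_t$.

The \emph{value density} of request $n$ on resource $k$ is $\theta_{nk}=v_{nk}/(w_{nk}d_{nk})$, and its \emph{type} is $(d_{nk},\theta_{nk})$. The \emph{cell} of a type $(d,\theta)$ is
\[
(x,y)=(\lfloor\log d\rfloor,\lfloor\log\theta\rfloor)\in\ZZ^2 .
\]
A \emph{menu} $S$ is a nonempty set of types with finitely many cells. Let $\CR(S)$ be the infimum of all $\rho$ such that, for some $\epsilon>0$, a randomized algorithm that knows $S$ is $\rho$-competitive under the following assumptions.

\textbf{(A1)} All types belong to $S$.

\textbf{(A2)} All weights satisfy $w_{nk}\le\epsilon C_k$.

Define $\CRi(S)$ in the same way for immediate starts. Our algorithms are deterministic and allow any number of resources. Our lower bounds use one resource, of capacity $C$, and are built from \emph{bundles}: runs of identical requests of total weight $C$ and arbitrarily small individual weight.

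\paragraph{Content}
A \emph{dyadic square} of side $s\in\{1,2,4,\dots\}$ is a set of cells $[as,(a+1)s)\times[bs,(b+1)s)$ with $a,b\in\ZZ$. Dyadic intervals of slots are defined likewise. The \emph{content} $H(A)$ of a finite set $A$ of cells is the least total side length of a family of dyadic squares covering $A$. The content of a set of types is that of its cells. A set of cells is \emph{thin} if every dyadic square of side $s$ contains at most $s$ of its cells.

\begin{lemma}\label{lem:thin}
(a) $H(A)$ is the largest size of a thin subset of $A$.

(b) If $A$ has $\ell_\infty$-diameter at most $D$, where $D\ge1$, then $H(A)\le8D$.
\end{lemma}

\proofof{Lemma~\ref{lem:thin}}
(a) A thin subset clearly has at most $H(A)$ cells. Let $A'$ be a maximal thin subset, and call a dyadic square tight if its side equals the number of cells of $A'$ in it. By maximality, every cell of $A$ lies in a tight square. The maximal tight squares are disjoint, cover $A$, and have total side $|A'|$.

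(b) Let $s<2D$ be the least power of two with $s\ge D$. Then $A$ meets at most four dyadic squares of side $s$. \qed

\medskip
Thus $H(S)$ is at most the number of cells of $S$, and also at most $8(1+\log(\bar\theta\bar d))$. It is subadditive, so adding a type raises it by at most one.

The \emph{local content} of an instance is the maximum, over resources $k$ and slots $t$, of the content of $\{(d_{nk},\theta_{nk}):t\in T_{nk}\}$. Under (A1) it is at most $H(S)$.

\paragraph{Chains}
For a sequence of cells $(x_1,y_1),(x_2,y_2),\dots$, put
\[
r_j=x_j+y_j,\qquad m_j=\min_{i\le j}x_i,\qquad \pi_j=r_j-m_j .
\]
For $a<j$ define
\begin{equation}\label{eq:slack}
\sigma(a,j)=r_j-\pi_a-\min\{m_a,x_j\}=
\begin{cases}r_j-r_a&\text{if }x_j\ge m_a,\\ y_j-\pi_a&\text{if }x_j<m_a.\end{cases}
\end{equation}
The sequence is a \emph{chain} if $\sigma(a,j)\ge1$ for all $a<j$. Informally, the reward of term $a$ is spread over the shortest duration seen so far, and every later term must outbid the part that it can cover. Let $\kappa(S)$ be the maximum length of a chain of cells of $S$.

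\subsection{Our Results and Comparison with Existing Work}

Write $H=H(S)$ and $\kappa=\kappa(S)$. All results concern small weights.
\begin{itemize}
\item For every menu, $\Omega(H/\log H)\le\CR(S)\le20H+1$, and $\epsilon=1/(10H)$ suffices for the upper bound (Theorems~\ref{thm:upper} and~\ref{thm:lower}).
\item Neither bound can be improved by more than a constant factor as a function of $H$ (Theorem~\ref{thm:tight}).
\item One algorithm, with no knowledge of the menu, has ratio $O(h\log^2h)$ on all instances of local content $h$ whose weights are at most $C_k/(20h\log^2(2h))$ (Theorem~\ref{thm:upper}).
\item For every menu, $\Omega(\kappa/\log\kappa)\le\CRi(S)\le O(\kappa\log\kappa)$ (Theorem~\ref{thm:imm}). We do not know whether these two logarithmic factors are needed.
\item The largest possible gap between $\CRi(S)$ and $\CR(S)$ is quadratic, up to logarithmic factors (Corollary~\ref{cor:square}).
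\end{itemize}

The first result contains the $O(\log(\bar\theta\bar d))$ bound of \cite{Sun,AEG}. For a menu made of several clusters, it charges only for the logarithmic sizes of the clusters, however far apart they are. Since the algorithm needs only a bound on the local content, it also extends the order of the guarantee in \cite{CWZZ} to reservations in slotted time. We do not improve the leading constants of \cite{EFKN,CWZZ}. The last result cannot be seen through ranges, for which both variants have ratio $\Theta(\log(\bar\theta\bar d))$.

\section{The Basic Variant}\label{sec:basic}

\subsection{The Offline Problem and the Primal-Dual Framework}

The linear relaxation of the offline problem has the dual
\[
(D)\qquad\min_{u,p\ge0}\ \sum_nu_n+\sum_{k,t}C_kp_{kt}\quad\text{s.t.}\quad u_n+w_{nk}\,p_k(T_{nk})\ge v_{nk},
\]
with one constraint for each request $n$ and each resource $k$ that can serve it. As in \cite{Sun}, each resource will \emph{approve} or \emph{decline} an arriving request. The request goes to an approving resource of largest reward, and is rejected if there is none.

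\begin{lemma}\label{lem:dual}
Suppose that at the end of a run there are prices $p_{kt}\ge0$ such that

(i) $p_k(T_{nk})\ge\theta_{nk}d_{nk}$ whenever $k$ declined $n$, and

(ii) $C_k\sum_tp_{kt}$ is at most $\beta$ times the reward earned on $k$, for every $k$.

\noindent Then $\OPT\le(1+\beta)\ALG$.
\end{lemma}

\proofof{Lemma~\ref{lem:dual}}
Let $u_n$ be the reward earned from $n$. If $k$ approved $n$, then $u_n\ge v_{nk}$. Otherwise (i) gives the dual constraint. The dual objective is at most $(1+\beta)\ALG$, and weak duality applies. \qed

\subsection{Online Algorithm}

Algorithm~\ref{alg} takes a nondecreasing function $f:\{1,2,\dots\}\to[1,\infty)$. The additive term of its price update uses the density of the accepted request, where \cite{AEG} uses the smallest possible density. Prices can therefore jump over parts of the range in which no request lies, and they are no longer a function of the utilization.

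\begin{algorithm}[H]
\caption{Primal-Dual Algorithm for Arbitrary Menus}\label{alg}
\begin{algorithmic}[1]
\State Initialize $p\gets0$
\For{each request $n$}
\State $h_n\gets$ the local content of the first $n$ requests
\State Resource $k$ approves $n$ if it can serve $n$ and $p_k(T_{nk})<\theta_{nk}d_{nk}$
\If{some resource approves $n$}
\State Assign $n$ to an approving resource $k$ with largest $v_{nk}$
\State $\delta_n\gets f(h_n)\,w_{nk}/C_k$
\State $p_{kt}\gets(1+\delta_n)p_{kt}+\delta_n\theta_{nk}$ for all $t\in T_{nk}$
\EndIf
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:upper}
Consider an instance of local content at most $h$, where $\sum_{i=1}^h1/f(i)\le1/10$ and $w_{nk}\le C_k/f(h)$ for all $n,k$. Then Algorithm~\ref{alg} outputs a feasible solution, and $\OPT\le(1+2f(h))\ALG$.
\end{theorem}

The constant function $f=10H(S)$ gives $\CR(S)\le20H(S)+1$. The function $f(i)=20i\log^2(2i)$ needs no prior information, since $\sum_{i\ge1}1/f(i)\le(1+\ln2)/20<1/10$. The theorem follows from two lemmas.

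\begin{lemma}\label{lem:cost}
The final prices satisfy the conditions of Lemma~\ref{lem:dual} with $\beta=2f(h)$.
\end{lemma}

\begin{lemma}\label{lem:square}
Fix a resource, a slot $t_0$, and a dyadic square $Q$ of side $s$. The requests assigned to the resource that occupy $t_0$ and have their cell in $Q$ satisfy $\sum\delta_n\le10s$.
\end{lemma}

From now on we omit the index of a fixed resource. We repeatedly use $1+\delta\ge2^\delta$ for $0\le\delta\le1$.

\proofof{Lemma~\ref{lem:cost}}
Prices never decrease, which gives (i). Accepting $n$ raises $C\sum_tp_t$ by
\[
C\delta_n\big(p(T_n)+\theta_nd_n\big)\le2f(h_n)w_n\theta_nd_n\le2f(h)v_n,
\]
which gives (ii). \qed

\proofof{Lemma~\ref{lem:square}}
Let $Q=[x_0,x_0+s)\times[y_0,y_0+s)$ and $L=\lceil2^{x_0}/2\rceil$. Each request in question has duration at least $2^{x_0}\ge2L-1$. Its interval therefore contains the $L$ slots ending at $t_0$ or the $L$ slots starting at $t_0$.

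Let $J$ be one of these two sets, and consider the requests in question whose intervals contain $J$. The quantity
\[
\Psi=1+2^{-y_0}\min_{t\in J}p_t
\]
starts at $1$ and never decreases. Each of these requests has $\theta_n\ge2^{y_0}$ and $\delta_n\le1$, so it multiplies $\Psi$ by at least $1+\delta_n\ge2^{\delta_n}$. Just before the last one is accepted,
\[
L\min_{t\in J}p_t\le p(T_n)<\theta_nd_n<2^{x_0+y_0+2s},
\]
and hence $\Psi<2^{2s+2}$. These requests thus have $\sum\delta_n\le2s+3$. The two choices of $J$ together give $4s+6\le10s$. \qed

\proofof{Theorem~\ref{thm:upper}}
The ratio follows from Lemmas~\ref{lem:dual} and~\ref{lem:cost}. For feasibility, fix a resource and a slot. Let $\Delta_i$ be the sum of $\delta_n$ over the accepted requests that occupy this slot and have $h_n\le i$. Their cells have content at most $i$, so Lemma~\ref{lem:square} gives $\Delta_i\le10i$. Since $1/f$ is nonincreasing, summation by parts bounds the load by
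\[
C\sum_{i=1}^h\frac{\Delta_i-\Delta_{i-1}}{f(i)}\le10\,C\sum_{i=1}^h\frac1{f(i)}\le C .
\]
The solution is therefore feasible. \qed

\subsection{A Lower Bound for Every Menu}

\begin{theorem}\label{thm:lower}
Every menu $S$ of content $H$ satisfies $\CR(S)\ge\dfrac{H}{16(1+32\ln H)}$.
\end{theorem}

For $\alpha\in[0,1]$, let $N_\alpha$ be the number of distinct values of $y+\lfloor\alpha x\rfloor$ over the cells $(x,y)$ of $S$. Roughly, $N_0$ counts the scales of density and $N_1$ the scales of reward per unit weight. Reservations let the adversary use every direction between these two.

\begin{lemma}\label{lem:cantor}
$\CR(S)\ge N_\alpha/16$ for every $\alpha\in[0,1]$.
\end{lemma}

\begin{lemma}\label{lem:proj}
$N_\alpha\ge H/(1+32\ln H)$ for some $\alpha\in[0,1]$.
\end{lemma}

\proofof{Lemma~\ref{lem:cantor}}
Let $X$ be the largest first coordinate of a cell. We define families $E_x$ of dyadic intervals of length $2^x$, for $x=X,\dots,0$. The family $E_X$ consists of one interval that lies after all arrivals. If $\lfloor\alpha(x+1)\rfloor=\lfloor\alpha x\rfloor$, then $E_x$ contains both halves of each member of $E_{x+1}$. Otherwise it contains only the left halves. Thus
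\[
|E_x|\,2^x=2^{X-\lfloor\alpha X\rfloor+\lfloor\alpha x\rfloor}.
\]

Choose $N=N_\alpha$ types whose cells $(x_i,y_i)$ have strictly increasing values $\varphi_i=y_i+\lfloor\alpha x_i\rfloor$. In phase $i=1,\dots,N$, offer a bundle of type $i$ starting at the first slot of each $J\in E_{x_i}$. With $V=C2^{X-\lfloor\alpha X\rfloor}$, the total reward offered in phase $i$ lies in $[V2^{\varphi_i},4V2^{\varphi_i})$. The duration is below $2^{x_i+1}$, so taking every second bundle of the phase is feasible. The instance that stops after phase $i$ therefore has $\OPT\ge V2^{\varphi_i}/2$.

Let $a_i$ be the expected fraction of phase $i$ that an algorithm accepts. The bundle offered at $J$ covers $J$, and a uniformly random slot of $E_0$ lies in each $J\in E_{x_i}$ with probability $1/|E_{x_i}|$. The expected load of this slot is at least $C\sum_ia_i$, so $\sum_ia_i\le1$.

If the algorithm has ratio $\rho_j$ on the instance that stops after phase $j$, then $4\sum_{i\le j}a_i2^{\varphi_i}\ge2^{\varphi_j}/(2\rho_j)$. Hence
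\begin{equation}\label{eq:sum}
\sum_{j=1}^N\frac1{\rho_j}\le8\sum_ia_i\sum_{j\ge i}2^{\varphi_i-\varphi_j}\le16,
\end{equation}
and some $\rho_j$ is at least $N/16$. \qed

\proofof{Lemma~\ref{lem:proj}}
Take a thin set $A$ of $H$ cells of $S$, and choose $\alpha$ uniformly from $[0,1]$. Two distinct cells receive the same value only if $|y-y'+\alpha(x-x')|<1$. This forces $|y-y'|\le|x-x'|$. It therefore has probability at most $2/D$, where $D$ is the $\ell_\infty$-distance between the cells.

By Lemma~\ref{lem:thin}, at most $16D$ cells of $A$ lie within distance $D\ge1$ of a given cell of $A$. Counting that cell as the first, its $j$th nearest cell is thus at distance at least $j/16$ for $j\ge2$. The expected number of ordered pairs with equal values, including identical pairs, is at most
\[
H\Big(1+\sum_{j=2}^H\frac{32}j\Big)\le H(1+32\ln H).
\]
By the Cauchy--Schwarz inequality, the number of such pairs is always at least $H^2/N_\alpha$. \qed

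\proofof{Theorem~\ref{thm:lower}}
Combine Lemmas~\ref{lem:cantor} and~\ref{lem:proj}. \qed

\medskip
Inequality~\eqref{eq:sum} also shows that a summability condition is necessary in Theorem~\ref{thm:upper}. With the types $(1,2^i)$, the instance that stops after phase $j$ has local content $j$. So if one algorithm guarantees ratio $g(h)$ for every local content $h$ and sufficiently small weights, then $\sum_h1/g(h)\le16$.

\subsection{Tightness of the Two Bounds}

\begin{theorem}\label{thm:tight}
There are menus of arbitrarily large content $H$ with $\CR(S)=\Theta(H)$. There are also menus of arbitrarily large content $H$ with $\CR(S)=\Theta(H/\log H)$.
\end{theorem}

The second statement needs a different algorithm. Fix a large integer $\ell$, and let $X=2^\ell$, $B=X^2$ and $M=X^5$. A \emph{path} $\Gamma$ is a finite sequence of cells in which consecutive cells are horizontally or vertically adjacent, and $|\Gamma|$ is its number of terms. Let $\nu(A,\Gamma)$ be the number of integers $j$ for which $\Gamma+(0,j)$ meets $A$.

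\begin{lemma}\label{lem:blocks}
For all large $\ell$ there are thin sets $A_0,\dots,A_{B-1}\subseteq[0,X)^2$, each of $X$ cells, such that every path $\Gamma$ satisfies
\[
\sum_{b=0}^{B-1}\nu(A_b,\Gamma)\le130B(|\Gamma|+X)/\ell .
\]
\end{lemma}

The menu consists of $M$ \emph{blocks}. Block $b\in\{0,\dots,M-1\}$ contains the types $(2^x,2^{y+4Xb})$ with $(x,y)\in A_{b\bmod B}$. Put
\[
\gamma=2\cdot10^5MX/\ell,\qquad\eta=1/(4XB),\qquad\epsilon=1/\gamma .
\]
We describe the approval rule of one resource. Rescale its weights and rewards together so that $C=\gamma$ and all weights are at most $1$.

The requests that start in $[i2^X,(i+1)2^X)$ form \emph{group} $i$. They lie in the window $W=[i2^X,(i+2)2^X)$. Each group is handled separately, and everything below refers to one group.

The \emph{current} block is the highest block from which weight at least $1$ has been accepted, or $-1$ if there is none. Requests of higher blocks are approved, and requests of lower blocks are declined. A request accepted while its block is already current is called \emph{regular}. Let $z_t$ be the regular weight occupying slot $t$. When block $b$ becomes current, we fix $q^b_t=e^{\eta z_t}$ for $t\in W$.

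Consider a request of the current block $b$, with type $(d,\theta)$ and interval $T$. Its \emph{anchor} is the unique multiple of $d$ in $T$. Its \emph{level} is the integer $j$ with
\[
\theta d\le2^jq^b(T)<2\theta d .
\]
A slot is \emph{$(b,j)$-full} if it is occupied by regular weight at least $1$ of block $b$ and level $j$. The request is approved unless one of the following holds.

(T1) Regular weight at least $1$ has been accepted with the same type and anchor.

(T2) The $(b,j)$-full slots of $T$ carry at least half of $q^b(T)$.

\begin{lemma}\label{lem:prices}
This rule satisfies the conditions of Lemma~\ref{lem:dual} with $\beta=6\gamma$.
\end{lemma}

\begin{lemma}\label{lem:load}
Each group places weight at most $\gamma/2$ on any slot.
\end{lemma}

\proofof{Lemma~\ref{lem:blocks}}
Generate a random set $A$ from the square $[0,X)^2$ as follows. Keep a uniformly random pair of its four quarters, and recurse independently in each kept square down to single cells. Then $A$ is thin and $|A|=X$. We first show that
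\begin{equation}\label{eq:hit}
\Pr[A\text{ meets }\Gamma]\le64/\ell\qquad\text{whenever }|\Gamma|\le X .
\end{equation}

For a dyadic square $Q\subseteq[0,X)^2$, let $\psi(Q)$ be the probability that $A\cap Q$ meets $\Gamma$, given that $Q$ is kept. For $0\le i\le\ell$ put
\[
F_i=\frac{2^i}X\sum_Q\psi(Q),\qquad G_i=\frac{2^i}X\sum_Q\psi(Q)^2\le F_i,
\]
where the sums run over the squares of side $2^i$. The probability in \eqref{eq:hit} is $F_\ell$, which we may assume is positive.

Suppose the quarters of $Q$ have values $\psi_1,\dots,\psi_4$, and let $c=\sum_{a<a'}\psi_a\psi_{a'}$. Then
\[
\psi(Q)=\frac12\sum_a\psi_a-\frac c6,\qquad\psi(Q)^2\le\frac14\sum_a\psi_a^2+\frac c2 .
\]
Summing over $Q$ gives $F_{i+1}\le F_i$ and $G_{i+1}\le G_i/2+3(F_i-F_{i+1})$. Summing the latter over $i=j,\dots,\ell-1$ gives $\sum_{i=j}^\ell G_i\le2G_j+6F_j\le8F_j$.

Any $2^i$ consecutive terms of $\Gamma$ meet at most four dyadic squares of side $2^i$. So at most $4X/2^i$ of these squares have $\psi(Q)>0$, and the Cauchy--Schwarz inequality gives $F_i^2\le4G_i$. Hence $R_j=\sum_{i=j}^\ell F_i^2$ satisfies $R_j\le32F_j$. For $j<\ell$ it follows that
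\[
\frac1{R_{j+1}}-\frac1{R_j}=\frac{F_j^2}{R_jR_{j+1}}\ge\frac1{1024}.
\]
Taking $j=\lceil\ell/2\rceil$, we get $(\ell/2)F_\ell^2\le R_j\le2048/\ell$. This proves \eqref{eq:hit}.

If $|\Gamma|\le X$, at most $2X$ vertical translates of $\Gamma$ meet $[0,X)^2$. Thus $0\le\nu(A,\Gamma)\le2X$ and $\EE\,\nu(A,\Gamma)\le128X/\ell$. For $B$ independent copies of $A$, Hoeffding's inequality gives
\[
\Pr\Big[\sum_b\nu(A_b,\Gamma)>130BX/\ell\Big]\le e^{-2X^2/\ell^2}.
\]
Up to vertical translation, at most $3X4^X$ paths with at most $X$ terms meet the strip $0\le x<X$. For large $\ell$, a union bound gives sets that work for all of them. Finally, an arbitrary path splits into $\lceil|\Gamma|/X\rceil$ paths with at most $X$ terms, and $\nu$ is subadditive under this splitting. \qed

\proofof{Lemma~\ref{lem:prices}}
Let $V$ be the reward earned in a group. We add three price vectors on its window.

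First, if the final current block is $b\ge1$, put price $2^{4X(b-1)+X}$ on each slot of $W$. This exceeds every density in a lower block, so it covers all requests declined for belonging to a lower block. The total price is at most $2^{4Xb}\le V$.

Second, for each type $(d,\theta)$ and anchor with regular weight at least $1$, put price $\theta d$ on the anchor. This covers the requests declined by (T1), and the total is at most $V$.

Third, for each pair $(b,j)$, put price $2^{j+1}q^b_t$ on every $(b,j)$-full slot $t$. This covers the requests declined by (T2). By the definition of full slots, the total is at most the sum of $w\,2^{j+1}q^b(T)$ over all regular requests, each with its own weight, level, block and interval. This sum is at most $4V$.

Summing over the groups and multiplying by $C=\gamma$ proves the lemma. \qed

\proofof{Lemma~\ref{lem:load}}
The accepted requests that are not regular have weight less than $2$ per block, and so less than $2M$ in total. It remains to bound $z_t$.

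Let $z^b_t$ be the contribution of block $b$ to $z_t$. Requests of one type that occupy $t$ have at most two anchors, so (T1) gives $z^b_t\le4X$. If block $b$ ever becomes current, let $\nu_b(t)$ be the number of distinct levels among its regular requests that occupy $t$. Blocks that never become current contribute nothing and are omitted from the sums below.

By (T2), a regular request has more than half of $q^b(T)$ on slots that are not yet full at its level. A slot receives weight less than $2$ at a given level while it is not full at that level. Therefore
\begin{equation}\label{eq:avg}
\sum_tq^b_tz^b_t\le4\sum_tq^b_t\,\nu_b(t).
\end{equation}

Split the blocks into $M/B$ \emph{periods} of $B$ consecutive blocks, and fix a period. Let $q_t=e^{\eta z_t}$, where $z_t$ counts only the blocks of earlier periods. By the choice of $\eta$, every block $b$ of the period has $q_t\le q^b_t\le4q_t$. Let $\EE_q$ denote expectation over a slot $t\in W$ drawn with probability proportional to $q_t$. We claim that
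\begin{equation}\label{eq:period}
\EE_q\sum_{b\text{ in the period}}\nu_b(t)\le2600BX/\ell .
\end{equation}

Fix $t\in W$ and $0\le x<X$. Let $J$ be the dyadic interval of length $2^x$ that contains $t$, and let $\hat J$ be its union with its neighbors in $W$. Define
\[
g_x=\log q(J),\qquad g_x^+=\log q(\hat J),
\]
\[
g_x^-=\log\min\big\{q(J\cap(-\infty,t]),\ q(J\cap[t,\infty))\big\}.
\]
An interval $T\subseteq W$ of length $2^x$ that contains $t$ lies in $\hat J$ and contains an end of $J$. Hence $g_x^-\le\log q^b(T)\le g_x^++2$.

Construct a path $\Gamma_t$ that visits the cells $(x,\lfloor g_x\rfloor-x)$ for $x=0,\dots,X-1$ in order. In column $x$ it also makes a round trip through all cells $(x,i-x)$ with $\lfloor g_x^-\rfloor\le i\le\lfloor g_x^+\rfloor+2$. As $g_x$ is nondecreasing in $x$, this can be done with
\[
|\Gamma_t|\le8X+2\sum_x(g_x^+-g_x^-)+g_{X-1}-g_0 .
\]
A regular request of type $(2^x,2^{y+4Xb})$, interval $T\ni t$ and level $j$ satisfies
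\[
y=\big(\lfloor\log q^b(T)\rfloor-x\big)+(j-4Xb).
\]
So $(x,y)$ lies on $\Gamma_t+(0,j-4Xb)$, and consequently $\nu_b(t)\le\nu(A_{b\bmod B},\Gamma_t)$.

We now bound the expected length of $\Gamma_t$. Since $\EE_q[q(\hat J)/q(J)]\le3$, Jensen's inequality gives $\EE_q(g_x^+-g_x)\le\log3$. Given $J$, the mean of $\log\big(q(J)/q(J\cap(-\infty,t])\big)$ is a lower Riemann sum for $\int_0^1\log(1/u)\,du=\log e$. The same holds for the other side of $t$, so $\EE_q(g_x-g_x^-)\le2\log e$. Together these give $\EE_q(g_x^+-g_x^-)\le4.5$. Also,
\[
\EE_q(g_{X-1}-g_0)\le\EE_q\log\big(q(W)/q_t\big)\le\log|W|=X+1 .
\]
Thus $\EE_q|\Gamma_t|\le19X$, and Lemma~\ref{lem:blocks} yields \eqref{eq:period}.

Finally, let $\Phi=\sum_{t\in W}e^{\eta z_t}$. By \eqref{eq:avg} and the bound $e^u\le1+2u$ on $[0,1]$, block $b$ raises $\Phi$ by at most
\[
2\eta\sum_tq_t^bz_t^b\le32\eta\sum_tq_t\,\nu_b(t).
\]
By \eqref{eq:period}, each period multiplies $\Phi$ by at most $\exp(83200\,\eta BX/\ell)$. Initially $\Phi=2^{X+1}$, so for large $\ell$,
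\[
z_t\le\frac{\ln\Phi}{\eta}\le4X^3(X+1)+\frac{83200MX}\ell\le M+\frac{83200MX}\ell .
\]
Adding $2M$ gives at most $10^5MX/\ell=\gamma/2$. \qed

\proofof{Theorem~\ref{thm:tight}}
For a menu with a single duration, the cells form a thin set and $N_0=H$. Theorem~\ref{thm:upper} and Lemma~\ref{lem:cantor} give $\CR(S)=\Theta(H)$.

Now take the menu of blocks. A dyadic square of side $s\le X$ meets at most one block and contains at most $s$ of its cells. A dyadic square of side $s>X$ meets at most $s/X$ blocks. So the cells form a thin set, and $H=MX=2^{6\ell}$. Each slot lies in at most two windows, so the rule is feasible by Lemma~\ref{lem:load}. By Lemma~\ref{lem:prices}, its ratio is at most $1+6\gamma=O(H/\log H)$. Theorem~\ref{thm:lower} gives the matching lower bound. \qed

\section{The Immediate-Start Variant}\label{sec:imm}

The instance of Lemma~\ref{lem:cantor} returns to early slots after booking later ones. This is impossible with immediate starts, and the relevant parameter becomes the chain length.

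\begin{theorem}\label{thm:imm}
Every menu $S$ with $\kappa=\kappa(S)$ satisfies
\[
\Omega(\kappa/\log\kappa)\le\CRi(S)\le O(\kappa\log\kappa),
\]
with absolute implied constants.
\end{theorem}

\begin{corollary}\label{cor:square}
Every menu satisfies $\CR(S)=O\big((\CRi(S)\log\CRi(S))^2\big)$. For every $n\ge2$ there is a menu with $\CRi(S)=O(n\log n)$ and $\CR(S)\ge n^2/16$.
\end{corollary}

We use three consequences of \eqref{eq:slack}.

(F1) We have $\pi_j-\pi_a\ge\sigma(a,j)$, so $\pi$ strictly increases along a chain.

(F2) Passing to a subsequence cannot decrease $m_a$, and so cannot decrease $\sigma(a,j)=r_j-r_a+\max\{0,m_a-x_j\}$.

(F3) Cells with distinct values of $x+y$ form a chain in increasing order of $x+y$. Cells with a common value of $x+y$ form a chain in decreasing order of $x$. Hence $x+y$ takes at most $\kappa$ values on $S$, and $S$ has at most $\kappa^2$ cells.

\medskip
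For the algorithm, let $\mathcal X$ be the set of first coordinates of the cells of $S$, so that $|\mathcal X|\le\kappa^2$. Put
\[
\lambda=2+5\log\kappa,\qquad\gamma=1+12(\lambda+1)\kappa,\qquad\epsilon=1/\gamma .
\]
Prices start at zero. A resource approves a request of type $(d,\theta)$ and interval $T$ if $p(T)<\theta d$. On receiving such a request, with start $s$ and weight $w$, it sets $\delta=\gamma w/C\le1$ and performs two updates.

(U1) Multiply $p_t$ by $1+\delta$ for all $t\in[s,s+3d)$.

(U2) For each $m\in\mathcal X$ with $2^m\le d$, add $\delta\theta d/(\kappa^22^m)$ to $p_t$ for all $t\in[s,s+3\cdot2^m)$.

By induction, $p_t$ is nonincreasing in $t$ from the latest arrival slot onwards.

\begin{lemma}\label{lem:immupper}
This rule is feasible and satisfies the conditions of Lemma~\ref{lem:dual} with $\beta=6\gamma$.
\end{lemma}

\begin{lemma}\label{lem:strong}
Let $\mu=3+\lceil2\log\kappa\rceil$. There is a chain of length $N\ge\kappa/(4\mu)$ with $\sigma(a,j)\ge\mu$ for all $a<j$.
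\end{lemma}

\begin{lemma}\label{lem:immlower}
For the chain of Lemma~\ref{lem:strong}, $\CRi(S)\ge N/16$.
\end{lemma}

\proofof{Lemma~\ref{lem:immupper}}
Prices never decrease, which gives condition (i). Monotonicity in $t$ gives $p([s,s+3d))\le3p(T)<3\theta d$ before an acceptance. So each of (U1) and (U2) raises $C\sum_tp_t$ by at most $3\gamma w\theta d$, which gives (ii).

For feasibility, fix a resource and a slot $t_0$. Number the accepted requests that occupy $t_0$ in order of arrival, and apply the notation of \eqref{eq:slack} to their cells. We must show that $\sum_j\delta_j\le\gamma$.

Some request $i\le j$ has duration below $2^{m_j+1}$, and start times are nondecreasing. Hence the start $s_j$ of request $j$ satisfies $t_0-2^{m_j+1}<s_j\le t_0$. For $m_j\le m\le x_j$ this gives
\[
s_j+2^m\le t_0+2^m<s_j+3\cdot2^m .
\]
Let $P(m)$ be the price of slot $t_0+2^m$. While the numbered requests arrive, $P(m)$ is nonincreasing in $m$. For $m_j\le m\le x_j$ we have two facts.

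(a) Just before $j$ is accepted, $P(m)\le2^{-m}p(T_j)<2^{r_j-m+2}$.

(b) Accepting $j$ multiplies $P(m)$ by at least $2^{\delta_j}$. It also raises $P(m_j)$ by at least $\delta_j2^{\pi_j}/\kappa^2$.

Call request $a$ \emph{heavy} if the requests $i\le a$ with $(m_i,r_i)=(m_a,r_a)$ have $\sum\delta_i\ge\kappa^{-3}$. By (F3), the pair $(m_i,r_i)$ takes at most $\kappa^3$ values, so the requests that are not heavy have $\sum\delta_i\le1$. By (b), at all times after a heavy request $a$,
\begin{equation}\label{eq:heavy}
P(m_a)\ge\kappa^{-5}2^{\pi_a}=2^{\pi_a+2-\lambda}.
\end{equation}
Say that heavy requests $a<j$ \emph{conflict} if $\sigma(a,j)\le0$. There are two kinds of conflict.

First fix $a$, and consider its conflicts with later requests $j$ that have $x_j\ge m_a$. These satisfy $r_j\le r_a$, so (a) gives $P(m_a)<2^{\pi_a+2}$ before each of them. By (b) and \eqref{eq:heavy}, they have $\sum\delta_j\le\lambda+1$.

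Next fix $j$, and consider its conflicts with earlier requests $a$ that have $m_a>x_j$. These satisfy $\pi_a\ge y_j$. They also satisfy $\pi_a<y_j+\lambda$, by \eqref{eq:heavy} and because $P(m_a)\le P(x_j)<2^{y_j+2}$ just before $j$. Follow the value $P(m_a)$ along these requests $a$. It does not decrease between them, since $m_a$ is nonincreasing, and each multiplies it by at least $2^{\delta_a}$. It is at least $2^{y_j+2-\lambda}$ after the first and, by (a), less than $2^{y_j+2+\lambda}$ before the last. So these requests have $\sum\delta_a\le2\lambda+2$.

Let $\Delta$ be the sum of $\delta_j$ over the heavy requests. We have shown that the sum of $\delta_a\delta_j$ over all conflicts is at most $3(\lambda+1)\Delta$. Sample each heavy request $j$ independently with probability $\delta_j/(6(\lambda+1))$, and delete one member of each sampled conflict. In expectation at least $\Delta/(12(\lambda+1))$ requests remain, and by (F2) their cells form a chain. Hence $\Delta\le12(\lambda+1)\kappa$, and $\sum_j\delta_j\le\gamma$. \qed

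\proofof{Lemma~\ref{lem:strong}}
Take a chain of length $\kappa$, and join $a<j$ by an edge if $\sigma(a,j)<\mu$. For fixed $j$, the values $\sigma(a,j)=y_j-\pi_a$ with $m_a>x_j$ are distinct by (F1). For fixed $a$, the values $\sigma(a,j)=r_j-r_a$ with $x_j\ge m_a$ are also distinct. Indeed, two such indices $j<j'$ have $x_{j'}\ge m_a\ge m_j$, so $r_{j'}-r_j=\sigma(j,j')\ge1$.

There are therefore at most $2(\mu-1)\kappa$ edges. By Tur\'an's theorem, a graph with $\kappa$ vertices and average degree $D$ has an independent set of size at least $\kappa/(D+1)$, which here is at least $\kappa/(4\mu)$. By (F2), this set is the required chain. \qed

\proofof{Lemma~\ref{lem:immlower}}
Choose a type in each cell of the chain. Consider the tree whose nodes are the pairs $(i,J)$, where $1\le i\le N$ and $J\subseteq[0,2^{m_1})$ is a dyadic interval of length $2^{m_i}$. The children of $(i,J)$ are the nodes $(i+1,J')$ with $J'\subseteq J$.

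The root is \emph{active}. Each active node is \emph{closed} with probability $1/2$. If an active node $(i,J)$ is not closed, each of its children is active with probability $2^{1+\pi_i-\pi_{i+1}}\le1$. All choices are independent. For each active node $(i,J)$, offer a bundle of type $i$ that starts at the first slot of $J$; it covers $J$. Offer the bundles in depth-first order from left to right, so that start times are nondecreasing. The expected number of active nodes with first coordinate $i$ is
\[
2^{m_1-m_i}\,2^{\pi_1-\pi_i}=2^{r_1-r_i}.
\]

To bound the online reward, let $p_t=2^{\pi_N}$ if $t\in J$ for an active node $(N,J)$, and $p_t=0$ otherwise. When the bundle of $(i,J)$ is offered, the choices at this node and below it are independent of all that the algorithm has seen. The conditional mean of $p(J)$ is therefore $2^{m_i+\pi_i}=2^{r_i}$. A request of weight $w$ in this bundle has reward less than $4w2^{r_i}$. Using the capacity constraints, we get
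\[
\EE[\ALG]\le4\,\EE\sum_{n\text{ accepted}}w_np(T_n)\le4C\,\EE\sum_tp_t=4C2^{r_1}.
\]

Call a closed node $(i,J)$ \emph{good} if its bundle overlaps that of no other closed node $(j,J')$ with $x_j\ge x_i$. The bundles of good nodes are pairwise disjoint in time, so they can all be accepted offline.

Condition on $(i,J)$ being active and closed. Another closed node $(j,J')$ is neither its ancestor nor its descendant, so their last common ancestor has first coordinate $a<\min\{i,j\}$. Each such node is active with conditional probability $2^{1+\pi_a-\pi_j}$. If $x_j\ge x_i$ and the bundles overlap, their starts differ by less than $2^{x_j+1}$. For given $a$ and $j$ this leaves at most $\min\{2^{m_a},2^{x_j+2}\}/2^{m_j}$ choices of $J'$. So $(i,J)$ fails to be good with probability at most
\[
\sum_{a<j}8\cdot2^{\pi_a+\min\{m_a,x_j\}-r_j}=\sum_{a<j}8\cdot2^{-\sigma(a,j)}\le4N^22^{-\mu}\le\frac12 .
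\]
It follows that $\EE[\OPT]\ge\sum_i\frac14\,2^{r_1-r_i}\,C2^{r_i}=NC2^{r_1}/4$. Comparing this with the bound on $\EE[\ALG]$ proves the lemma. \qed

\proofof{Theorem~\ref{thm:imm}}
Lemmas~\ref{lem:dual} and~\ref{lem:immupper} give $\CRi(S)\le1+6\gamma=O(\kappa\log\kappa)$. Lemmas~\ref{lem:strong} and~\ref{lem:immlower} give $\CRi(S)\ge\kappa/(64\mu)$. \qed

\proofof{Corollary~\ref{cor:square}}
By (F3), $H(S)\le\kappa^2$, and so $\CR(S)=O(\kappa^2)$ by Theorem~\ref{thm:upper}. Theorem~\ref{thm:imm} gives $\kappa=O(\CRi(S)\log\CRi(S))$. This proves the first statement.

For the second, take $S=\{(2^{ni},2^{nj}):0\le i,j<n\}$. With $\alpha=1/n$, the values $y+\lfloor\alpha x\rfloor=nj+i$ are all distinct, so Lemma~\ref{lem:cantor} gives $\CR(S)\ge n^2/16$. In any chain, each $\pi_j$ is a multiple of $n$ between $0$ and $(2n-2)n$. By (F1), $\kappa\le2n-1$, and Theorem~\ref{thm:imm} gives $\CRi(S)=O(n\log n)$. \qed

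\end{document}
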